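# Expressiveness versus Complexity in Layered Fragments of LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Bounded Response LTL with Past (LTL-EBR+P) defines every safety language of LTL and, with time bounds in unary, has single-exponential realizability. Without past operators it loses the first property. We ask whether a different grammar could keep both. We consider all *layered grammars*: regular tree grammars whose leaves are filled, independently, with arbitrary bounded future formulas, possibly built over pure past ones.

We prove that every past-free layered fragment of Safety-LTL (operators ∧, ∨, X, G, R) that defines all safety languages of LTL has 2EXPTIME-complete realizability. We also classify the layered fragments over ∧, ∨, X, U, R that are *guarded*, meaning that a leaf formula may be conjoined or disjoined at any point. Such a fragment either compiles in polynomial time into symbolic deterministic parity automata, and has realizability in EXPTIME, or has 2EXPTIME-complete realizability. Which case holds is decidable from the grammar. In the first case, the past-free formulas always miss a safety language of LTL.

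## 1 Introduction

Linear Temporal Logic (LTL) [15] is the usual specification language for reactive synthesis. Its realizability problem is 2EXPTIME-complete [16, 17]. The same holds for Safety-LTL [2], whose formulas in negation normal form use only the modalities X, G and R. Safety-LTL defines exactly the safety languages of LTL, as do the formulas Gα with α pure past [5].

Cimatti, Geatti, Gigante, Montanari and Tonetta [6] introduced Extended Bounded Response LTL to avoid this cost. Its grammar arranges the operators in layers, so that formulas can be compiled directly into symbolic deterministic automata. In [7] they showed that the version with past, LTL-EBR+P, captures all safety languages of LTL, while the version without past, LTL-EBR, does not.

These results concern one grammar, designed around one algorithm, and they leave two questions open. Which grammars admit such a compilation? And is the need for past operators peculiar to this grammar, or is it the price of efficiency?

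In this paper we study both questions for whole classes of grammars. All of them have the same leaves as LTL-EBR+P, with time bounds in unary.

We answer the first question for guarded fragments over ∧, ∨, X, U and R. We define a syntactic *width*. If the width is bounded, formulas compile in polynomial time, however deeply U and R are nested. Otherwise realizability is 2EXPTIME-complete. Boundedness is decidable (Theorems 1 and 2).

For the second question, we show that a past-free fragment that defines all safety languages of LTL has 2EXPTIME-complete realizability. This holds for all the guarded fragments above (Theorem 3). It also holds for *every* layered grammar over the operators of Safety-LTL, guarded or not (Theorem 4). Hence no rearrangement of those operators into layers can replace the past layer of LTL-EBR+P. Since EXPTIME ≠ 2EXPTIME, this conclusion is unconditional.

Section 2 fixes the definitions. Section 3 gives the compilation. Section 4 proves the dichotomy and compares it with earlier work. Section 5 proves that past operators are necessary, and Section 6 concludes.

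## 2 Preliminaries

### 2.1 Linear Temporal Logic

We use the standard semantics of LTL with past over infinite words, as in [7]. Equivalence (≡) means agreement at every position of every word.

A formula is *local* if it is built from pure past formulas by Boolean connectives, X and bounded until, with bounds in unary. These formulas form the bounded future layer of LTL-EBR+P. All our formulas are trees built from local formulas by ∧, ∨, X, U, R and G. We have Gθ ≡ ⊥ R θ, and write Fθ for ⊤ U θ. The length of θ is |θ|. A formula is *past-free* if it has no past operator.

We use the expansion laws

$$a\,\mathsf U\,b\equiv b\vee(a\wedge \mathsf X(a\,\mathsf U\,b)),\qquad a\,\mathsf R\,b\equiv b\wedge(a\vee \mathsf X(a\,\mathsf R\,b)).$$

A position is *decisive* for a U b unless the values of (a, b) there are (1, 0). It is decisive for a R b unless they are (0, 1). In both cases, the formula takes the value of b at the first decisive position from the current one. If there is none, it takes its *default*: 0 for U and 1 for R.

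For a proposition e, put *tick* = e ∧ X¬e and *tock* = ¬e ∧ Xe. Since *tick* never holds twice in a row, for all formulas z and λ we have

$$z\ \mathsf R\ (\mathit{tick}\wedge\lambda)\ \equiv\ z\wedge \mathit{tick}\wedge\lambda. \tag{1}$$

### 2.2 Realizability and symbolic automata

The propositions are divided between Environment and Controller. At each step Environment sets its propositions, and then Controller sets its own. A formula is *realizable* if Controller can ensure that it holds at position 0. Realizability of LTL with past is in 2EXPTIME [12, 16].

A *symbolic deterministic parity automaton* consists of an initial bit vector and a Boolean circuit. The circuit maps the current vector and letter to the next vector and a priority. A word is accepted if the least priority produced infinitely often is even. With k state bits, m propositions and p priorities, the corresponding game can be solved in time $2^{O((k+m)p)}$ times a polynomial in the circuit size [19].

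### 2.3 Layered grammars

**Definition 1 (Layered grammar).** A *layered grammar* has finitely many *layers*, one of them initial, and productions of the forms

$$A\to\square,\qquad A\to\mathsf XB,\qquad A\to\mathsf GB,\qquad A\to B\circ C\quad(\circ\in\{\wedge,\vee,\mathsf U,\mathsf R\}).$$

The trees it derives are *templates*. An *instance* of a template replaces each □, independently, by a local formula. The *fragment* of the grammar consists of the instances of the templates derived from the initial layer. A *safety grammar* is one without U.

Chain rules and compound right-hand sides can be eliminated as usual. For example, LTL-EBR+P is the fragment of the safety grammar

$$\chi\to\phi\mid\chi\vee\chi\mid\chi\wedge\chi,\qquad \phi\to\square\mid\phi\wedge\phi\mid\mathsf X\phi\mid\mathsf G\phi\mid\square\,\mathsf R\,\phi,$$

and LTL-EBR is its past-free part.

**Definition 2 (Guarded fragment).** Inserting a *guard* replaces a subformula θ by ψ ∧ θ or ψ ∨ θ, with ψ local. The *guarded fragment* of a grammar over ∧, ∨, X, U, R is the closure of its fragment under the insertion of guards.

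In a guarded fragment, G and F occur only as special cases of R and U.

**Remark 1.** The operator X commutes with all our operators, so it can be pushed into the leaves. Thus erasing X from the productions loses no definable language.

Conversely, let τ be a template with D nodes X. Let φ be a past-free instance of τ with these nodes erased. By adding X operators to the leaves, we obtain an instance of τ equivalent to $\mathsf X^D\varphi$, which is realizable iff φ is. The same holds with guards. Derivations of the erased grammar lift to the original one with linear overhead. In all proofs we may therefore assume that X occurs only in leaves.

**Definition 3 (Width).** The *conjunctive breadth* c and the *disjunctive breadth* d of a formula or template are given by the following table.

| θ | c(θ) | d(θ) |
|---|---|---|
| local, or □ | 0 | 0 |
| Xa | c(a) | d(a) |
| a ∧ b | c(a) + c(b) | max(d(a), d(b)) |
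| a ∨ b | max(c(a), c(b)) | d(a) + d(b) |
| a U b, a R b | max(1, c(a) + c(b)) | max(1, d(a) + d(b)) |

The left argument of U and the right argument of R are *universal*. The other two arguments are *existential*. The *width* is the least w such that d ≤ w for all universal arguments and c ≤ w for all existential ones.

Neither guards nor the erasure of X change the width.

## 3 Bounded width admits symbolic compilation

In this section, the leaves of a formula are its maximal local subformulas. A *temporal node* is an occurrence of U or R. Hidden constants may depend on the width.

### 3.1 The general idea

After a finite prefix has been read, the truth of a subformula at an earlier position is a Boolean function of truth values that are still unknown. This is formula progression [3]. We show that, once the formula is in a suitable canonical form, only polynomially many different functions are present at any time. We also show that they can be compared in polynomial time. The automaton keeps one token for each function.

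### 3.2 The canonical form

A *fork* is a binary node whose arguments are both non-local. The *fork depth* is the largest number of forks on a branch.

**Lemma 1.** Fix w ≥ 1. A formula of length n and width at most w can be transformed in polynomial time into an equivalent positive Boolean combination of at most $n^{2w+1}$ formulas, called *components*. Each component has at most n nodes and fork depth at most 2w − 1.

*Proof.* A non-local formula θ has fork depth at most c(θ) + d(θ) − 2. Indeed, both breadths are positive on non-local formulas, neither decreases towards the root, and their sum increases at each fork.

We define the *conjuncts* of a subformula θ inductively.

- A local formula is its own conjunct.
- The conjuncts of a ∧ b are those of a and those of b.
- The conjuncts of a ∨ b are all a′ ∨ b′, where a′ and b′ are conjuncts of a and b.
- The conjuncts of a temporal node are obtained by replacing its universal argument with a conjunct of that argument.

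Both U and R distribute over ∧ in their universal argument, so θ is equivalent to the conjunction of its conjuncts. By induction, a subformula θ with m nodes has at most $m^{d(\theta)}$ conjuncts.

If θ is non-local, its conjuncts have fork depth at most d(θ) + w − 2. This also follows by induction. A non-local existential argument β is kept intact, and it has fork depth at most d(β) + w − 2 because c(β) ≤ w. A fork is added only at a node ∨, U or R with two non-local arguments, and there d exceeds its value on each argument.

Thus a universal argument is a conjunction of at most $n^w$ formulas of fork depth at most 2w − 2. Dually, an existential argument is a disjunction with the same bounds. Distribute each maximal temporal node over these two decompositions, and keep the leaves outside temporal nodes as further components. ∎

### 3.3 The main proof

Fix a word and a time T. Give each temporal node θ a Boolean variable $x_\theta$. For t < T, the *residual* $\mathrm{res}_T(\theta,t)$ is a monotone Boolean function of these variables, defined as follows.

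- For a leaf, it is the truth value of the leaf at t.
- For ∧ and ∨, it is computed pointwise.
- For a temporal node, it is computed by the expansion law, starting from $\mathrm{res}_T(\theta,T)=x_\theta$.

If each variable is assigned the truth value of its node at T, the residual evaluates to the truth value of θ at t. Moreover, $\mathrm{res}_{T+1}(\theta,t)$ arises from $\mathrm{res}_T(\theta,t)$ by the substitution $x_\eta\mapsto\mathrm{res}_{T+1}(\eta,T)$. So equal residuals imply equal truth values, and they remain equal as T grows.

**Lemma 2.** For every h there is a constant $C_h$ with the following property. If θ has at most n nodes and fork depth at most h, then [0, T) splits into at most $C_hn^{h+1}$ intervals, on each of which $\mathrm{res}_T(\theta,\cdot)$ takes at most $C_h$ values.

*Proof.* For functions f and g, let δ(f, g) ∈ {0, 1, 2} count how many of the inequalities f ≤ g and g ≤ f fail. The *variation* of a list is the sum of δ over neighbouring entries. An arbitrary insertion increases it by at most 4. The following operations do not increase it:

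- deleting an entry, by the triangle inequality;
- duplicating an entry;
- inserting f ∘ g between neighbours f and g, for ∘ ∈ {∧, ∨}, because δ(f, f ∘ g) + δ(f ∘ g, g) = δ(f, g).

We use induction on h. Descending from θ, we find nodes $\theta=\theta_k,\dots,\theta_0$ such that $\theta_0$ is a leaf or a fork, and the arguments of each other $\theta_j$ are $\theta_{j-1}$ and a leaf.

We first split [0, T) into $\ell=O(n^h)$ intervals I, on each of which the residuals of $\theta_0$ lie in a lattice $\mathcal L_I$. This lattice contains 0 and 1, and its size is at most a constant Q. For a leaf, one interval suffices. For a fork, take the common refinement of the partitions of its arguments. On I = [s, t), generate $\mathcal L_I$ from 0, 1, the at most $2C_{h-1}$ residuals of the arguments and, if $\theta_0$ is temporal, $\mathrm{res}_T(\theta_0,t)$. A distributive lattice with boundedly many generators has bounded size.

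We claim that, for each j, every I splits into an initial *head* and a final *tail* such that:

1. on the head of I, the residuals of $\theta_j$ lie in $\mathcal L_I$;
2. the non-constant residuals of $\theta_j$ at the tail positions of all intervals, listed in temporal order, have variation at most (4Q + 4)ℓj.

For j = 0, take empty tails. For j > 0, write $z_t$ and $y_t$ for the residuals of $\theta_{j-1}$ and $\theta_j$. One argument of $\theta_j$ is a leaf. So there is ∘ ∈ {∧, ∨} such that, for every t,

$$y_t\in\{0,1,z_t\}\qquad\text{or}\qquad y_t=z_t\circ y_{t+1}.$$

Call t *linked* if the first alternative fails. Move the maximal final segment of linked positions of each head into its tail. The remaining head is empty or ends in an unlinked position, so (1) follows by downward induction on t.

To prove (2), we turn the old list into the new one from right to left. There are three kinds of positions.

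- *An old tail position t that is not last in its interval.* If t is unlinked, its entry is kept or deleted. Suppose it is linked. If $z_t$ and $y_{t+1}$ are non-constant, they are neighbours, so we insert $z_t\circ y_{t+1}$ and delete $z_t$. Otherwise $y_t$ is a constant, $z_t$ or $y_{t+1}$, and at most a deletion or a duplication is needed. The variation does not increase.
- *An old tail position that is last in its interval.* This adds at most 4.
- *A moved segment, ending at s.* Here $y_t=(z_t\circ\dots\circ z_s)\circ y_{s+1}$. The bracket lies in $\mathcal L_I$ and is monotone in t. So we insert at most Q runs of equal entries, which adds at most 4Q.

This proves the claim. Finally, take j = k ≤ n and cut the tails wherever the non-constant residual changes. Together with the heads, this gives at most 2ℓ + (4Q + 4)ℓn intervals, each with at most max(Q, 3) values. ∎

A valuation of the variables is a *cut* if its set of true variables, or its set of false variables, is closed under descendants in the syntax tree.

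**Lemma 3.** If $\mathrm{res}_T(\theta,s)\ne\mathrm{res}_T(\theta,t)$, with s < t < T, then these functions differ on a cut. A formula with n nodes and fork depth h has at most $2(n+1)^{2^h}$ cuts.

*Proof.* We claim that for every valuation v and every m ≤ T there is a valuation v′, whose true variables are closed under descendants, such that

$$\mathrm{res}_T(\theta,i)(v')\ge\mathrm{res}_T(\theta,i)(v)\ \text{ for } i<m,\qquad \mathrm{res}_T(\theta,i)(v')\le\mathrm{res}_T(\theta,i)(v)\ \text{ for } m\le i<T.$$

We use induction on θ. Leaves are trivial. For ∧ and ∨, combine the valuations for the two arguments, whose variables are disjoint.

Let θ be temporal. If it is true under v throughout [m, T), set all variables to 1. Otherwise let m′ ≥ m be the first position at which it is false. Apply the induction hypothesis to both arguments with m′, and set $x_\theta=0$. Downward induction from T gives "≤" on [m′, T). Both values at m′ are then 0, and downward induction from m′ gives "≥" below m′. On [m, m′) the old value is 1, so "≤" holds there too.

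With m = t, the claim settles the case where some valuation gives 1 at s and 0 at t. The argument used only monotonicity, so exchanging 0 and 1 settles the other case.

A set closed under descendants is determined by its maximal nodes. These form an antichain of non-local nodes, which has at most $2^h$ elements. ∎

**Theorem 1.** Fix w ≥ 1. A formula of length n and width at most w can be compiled in polynomial time into a symbolic deterministic parity automaton for its language, with $n^{O(w)}$ state bits and priorities. Realizability of these formulas is in EXPTIME.

*Proof.* The truth values of the leaves can be produced with a delay of n steps. It suffices to store the values of the pure past subformulas at the last n + 1 positions. So we may assume that the automaton reads the values of the leaves.

Consider the forest of components from Lemma 1. A *token* is a pair (θ, t) of a node and a position. Tokens are ordered by t, and then by a fixed order of the nodes that puts arguments first.

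At time T > t, the token (θ, t) is *alive* if no (θ, s) with s < t has the same residual. The *representative* of (θ, t) is the alive token of θ with the same residual. A token that has died stays dead. By Lemma 2, at most $K=O(n^{4w+2})$ tokens are alive at any time.

*States.* The state lists the alive tokens in order, without their positions. Each token (θ, t) has a record.

- For a leaf, the record is its truth value.
- For a Boolean node with arguments a and b, it is the pair of representatives of (a, t) and (b, t).
- For a temporal node, it is the list of these pairs at positions t, …, T − 1, keeping only the first occurrence of each pair.

This takes $O(K^3\log K)$ bits. The records let us evaluate all residuals on a given valuation, working upwards in the forest. For a temporal node θ, find the first decisive pair and return its second value. If there is none, return $x_\theta$.

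*Transitions.* Create the tokens of position T, and append the new pair of argument tokens to each temporal record. Evaluate every token on all cuts of its component. By Lemma 3, this identifies the tokens that are no longer alive. Delete them, redirect pointers to their representatives, and remove repeated pairs.

*Priorities.* Let j be the number of tokens that precede the first token deleted in this step, or the number of all tokens if none is deleted. Call these j tokens *trusted*. They include all tokens of position 0.

Using the updated records, estimate the truth value of each trusted token, again working upwards. Leaves and Boolean nodes are evaluated directly, since their records point only to earlier tokens. For a temporal node, scan its list and stop before the first pair that contains an untrusted token. Return the second value of the first decisive pair scanned, or the default if there is none.

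Evaluate the Boolean combination of Lemma 1 on the estimates at position 0. Output 2j if the result is true, and 2j + 1 otherwise.

*Correctness.* Call a token *permanent* if it never dies. There are J ≤ K permanent tokens, and from some time on they are the first J tokens of the list. From then on j ≥ J. Equality holds infinitely often, because the first non-permanent token is eventually deleted. So it suffices to show that the estimates are correct at all sufficiently late steps with j = J.

The representative of any token (θ, t) eventually becomes a permanent token π(θ, t), which has the same truth value. Let (θ, t) be a permanent temporal token with arguments a and b. Consider the infinite sequence

$$\big(\pi(a,s),\pi(b,s)\big)_{s\ge t}.$$

It contains finitely many different pairs. Hence the record of (θ, t) eventually begins with all these pairs, in order of first occurrence. Every further pair in the record contains a non-permanent token, since otherwise it would be a repetition.

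When j = J, the scan therefore sees exactly the infinite sequence with its repetitions removed. If the estimates for a and b are correct, it returns the truth value of θ at t. Correctness follows by induction on the nodes.

A step takes polynomial time, so a circuit for it can be built in polynomial time. The bound on realizability follows from Section 2.2. ∎

**Remark 2.** The exponent in the number of state bits must grow linearly with w. The formula

$$\mathsf G\bigvee_{j\le w}\bigwedge_{i\le m}(\neg p_{ij}\vee\mathsf Gq_{ij})$$

has width w and length O(wm). For $S\subseteq[m]^w$, form a prefix with one letter for each tuple $(i_1,\dots,i_w)\in S$. This letter contains the propositions $p_{i_jj}$ and all the q's. Given a tuple $(k_1,\dots,k_w)$, continue forever with no p and with all the q's except the $q_{k_jj}$. The resulting word is a model iff this tuple is not in S. So a deterministic automaton needs $m^w$ state bits.

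## 4 Complexity of guarded fragments

We now show that unbounded width brings back the full complexity of LTL.

### 4.1 A hard game

We adapt the classical encoding of alternating machines by addressed tape cells [17, 18].

Every problem in 2EXPTIME is decided by an alternating machine M in space $2^k$, with k polynomial in the input length [4]. We may assume that all computations halt, and that existential and universal steps alternate, starting with an existential one. Each configuration has two successors, indexed by a bit. A halting configuration is its own successor.

A *window* consists of three adjacent symbols of a configuration, with a border symbol outside the tape. The symbol at address j of a successor is a function next(u, V) of the bit u and of the window V at j in the predecessor.

Two players, Prover and Refuter, play in *rounds* of L + 1 positions, where L ≥ 1. Round (i, j) describes address j of the i-th configuration, counting from 0. Prover controls phase propositions $f_0,\dots,f_L$ and the following data: the address j in binary, the parity of i, a flag for i = 0, a bit u, and two windows W and V. Refuter controls two propositions, *choice* and *challenge*. The rules are these.

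1. Exactly one phase holds at each position, and the phases cycle. The data are constant within a round. The address, parity and flag advance correctly, and u is constant within a configuration.
2. Within a configuration, consecutive windows W overlap correctly, and the extreme ones contain the border.
3. The middle symbol of W is that of the initial configuration if i = 0, and next(u, V) otherwise. It does not carry the rejecting state.
4. After an odd configuration, the new u is the value of *choice* at the preceding position.

The rules relate consecutive positions. They are expressed by a Boolean combination *ok* of formulas p and Xp, of size polynomial in L and the input length. A propositional formula ι says that round (0, 0) begins. Another, *stop*, says that $f_L$ holds and the middle of W carries the accepting state.

For q ∈ {0, 1}, define the *trigger*

$$\gamma_q=f_L\wedge(\text{parity}\ne q)\wedge(\mathit{challenge}\vee\text{address}=2^k-1).$$

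Let At(γ, ψ) stand for either ¬γ U (γ ∧ ψ) or γ R (¬γ ∨ ψ). If γ occurs, both say that ψ holds at its first occurrence. For each q, each literal λ of an address bit and each window Z, we have the *tests*

$$(\text{parity}=q\wedge\lambda)\wedge\mathrm{At}(\gamma_q,\neg\lambda),\qquad(\text{parity}=q\wedge W=Z)\wedge\mathrm{At}(\gamma_q,V=Z).$$

Their number m is O(k) and does not depend on L. Each test is constant throughout a round that obeys the rules.

**Lemma 4.** Let β agree with the disjunction of the tests at the first position of every round that obeys the rules. Each test may use either version of At. Put $\alpha=\mathit{ok}\wedge(\neg f_0\vee\beta)$. Whichever player moves first within a step:

1. if M accepts, Prover can enforce ι ∧ Gα ∧ F *stop*;
2. if M rejects, Refuter can ensure that ι fails or that α fails strictly before the first *stop* (anywhere, if there is no *stop*).

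*Proof.* (1) Prover follows an accepting strategy of M. In round (i, j) it publishes the true window W of configuration i and the true window V of configuration i − 1. The first trigger relevant to round (i, j) ends some round (i + 1, j′). If j′ ≠ j, an address test holds. If j′ = j, a window test holds.

(2) Refuter tracks the true computation determined by the bits u, and uses *choice* to keep it rejecting. It challenges only at the end of the first round (i, j), i ≥ 1, in which V is incorrect. Suppose that ι holds and that α holds before the first *stop*.

Assume first that this round exists and ends no later than the first *stop*. By rules 2 and 3, the window W of round (i − 1, j) is correct. The first trigger relevant to that round ends round (i, j), where the address is the same and V differs from that window. So all tests fail in round (i − 1, j), contradicting α.

Otherwise all middle symbols up to the first *stop* are correct. Then *stop* never occurs, and the rejecting state is eventually published. This contradicts rule 3. ∎

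**Lemma 5.** Let τ be a template over ∧, ∨, U, R with d(τ) ≥ m and height at most L. In polynomial time one can instantiate τ and insert guards, without past operators, so as to obtain a formula β as in Lemma 4.

*Proof.* Guards can make any subformula θ equivalent to any local ψ, namely as ψ ∨ (⊥ ∧ θ).

Let θ be a subtree, let s ≤ L − height(θ), and let J be a set of at most d(θ) tests. We construct a formula θ[s, J] that agrees with ⋁J at phase s of every round that obeys the rules.

- If J is empty, make θ false.
- For a ∧ b, give J to the argument with larger d, and make the other true.
- For a ∨ b, divide J between the arguments.
- For a temporal node with d(a) = d(b) = 0, the set J contains one test. Use the matching version of At, and insert the first conjunct of the test as a guard.
- For any other temporal node, divide J into sets $J_a$ and $J_b$ of sizes at most d(a) and d(b). According to the operator, use

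$$a[s,J_a]\ \mathsf U\ (f_{s+1}\vee b[s,J_b])\qquad\text{or}\qquad(f_{s+1}\vee a[s,J_a])\ \mathsf R\ (f_s\vee b[s+1,J_b]).$$

At phase s, the first formula evaluates to $a[s,J_a]\vee b[s,J_b]$. The second evaluates to $a[s,J_a]\vee\mathsf X\,b[s+1,J_b]$. Tests are constant within the round, so both are correct. Take s = 0 and all tests at the root. ∎

Applying Lemma 5 to m copies of □ R □, joined by R, gives a consequence of Lemma 4 that we need in Section 5.

**Corollary 1.** Realizability is 2EXPTIME-hard for formulas ι ∧ (⊥ R α) that are built by R and guards from Boolean combinations of formulas p and Xp.

### 4.2 The main proof

**Theorem 2.** For every layered grammar over ∧, ∨, X, U, R, exactly one of the following holds, and it is decidable which.

1. The width of its templates is bounded. Its guarded fragment compiles in polynomial time into symbolic deterministic parity automata, and has realizability in EXPTIME.
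2. The width is unbounded. Realizability for its guarded fragment is 2EXPTIME-complete, even for past-free formulas.

*Proof.* Case 1 is Theorem 1.

Let the grammar have g layers. Suppose that some template has a universal argument with $d\ge2^g$. Descend from that argument, always to a child with maximal d. As long as d ≥ 2, it drops by at most half at each step. So we meet at least g + 1 different positive values, and two nodes with different positive values belong to the same layer.

Between these two nodes, some node adds a positive value of d from a child off the path. Repeating this context m times yields a template of size O(m) with a universal argument satisfying d ≥ m. The same reasoning applies to c and existential arguments.

Thus the width is unbounded iff some template has width at least $2^g$. A finite tree automaton can compute breadths and width truncated at $2^g$, so this condition is decidable.

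Suppose now that d is unbounded on universal arguments. Given an input of M, construct a template with a universal argument τ such that d(τ) ≥ m. Let L be the height of τ. By Lemma 5 and two more guards, turn τ into α. Turn its sibling into *stop*, and guard their parent with ι. This gives

$$z=\iota\wedge(\alpha\ \mathsf U\ \mathit{stop})\qquad\text{or}\qquad z=\iota\wedge(\mathit{stop}\ \mathsf R\ \alpha).$$

By Lemma 4, Prover can enforce z if M accepts, and Refuter can enforce ¬z otherwise.

It remains to pass z to the root. At a Boolean node, choose the neutral constant as the sibling. In a right argument, use ⊥ U z ≡ z or ⊤ R z ≡ z. In a left argument, use z R *tick* or *tick* ∧ (z U ¬e), where e is a fresh proposition of Prover. Both are equivalent to *tick* ∧ z. The whole formula is therefore equivalent to z or to *tick* ∧ z. With Prover as Controller, it is realizable iff M accepts.

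If instead c is unbounded on existential arguments, apply this construction to the dual grammar, which exchanges ∧ with ∨ and U with R. Negate the result and push the negation to the leaves. The new formula lies in the original guarded fragment. With Refuter as Controller, it is realizable iff M rejects. This suffices, since 2EXPTIME is closed under complement. ∎

### 4.3 Comparison with earlier work

**Comparison with LTL-EBR+P.** All formulas of LTL-EBR+P have width at most 1. So do GR(1) specifications [14], and the formula G(p₁ ∨ Gp₂) used for the separation in [7]. So does every formula without forks, such as

$$\mathsf G\big(\neg p_1\vee(p_2\ \mathsf U\ (p_3\wedge((p_4\ \mathsf R\ p_5)\ \mathsf U\ p_6)))\big).$$

Polynomial symbolic compilation is thus compatible with liveness, with nesting in left arguments, and with arbitrary alternation of U and R.

**Comparison with other fragments.** Alur and La Torre [1] determined the size of deterministic automata and the complexity of games for several fragments given by sets of operators. Theorem 2 instead treats an infinite family of restrictions on nesting. It does not subsume their results, since their efficient fragments have a primitive F and are not guarded. Maidl's deterministic fragment [13] requires certain leaves to be complementary, so it is not layered in our sense.

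**Related techniques.** Kuhtz and Finkbeiner [11] observed that a chain of operators, each with one evaluated argument, unrolls into a monotone planar circuit. They used this for parallel path checking. The same structure underlies the variation bound in Lemma 2. Ordering tokens by age, and reading priorities from their merges, are ideas from determinization constructions such as [8, 9].

## 5 Efficient layered fragments need past operators

We call a set of formulas *safety-complete* if it defines every safety language of LTL.

### 5.1 The general idea

We encode words repeatedly, so that bounded lookahead at one scale cannot read the letters of the next. Pure past formulas can decode any fixed number of scales. A future formula gains a scale only by combining two subformulas that both reach the previous one. A safety-complete grammar must allow this combination recursively, and the recursion suffices to simulate the hard formulas of Section 4.

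The until hierarchy of Etessami and Wilke [10] does not give these results, because the fragments considered here may have unbounded until depth.

### 5.2 The test words

Write 0 and 1 for the letters ∅ and {p}. For N ≥ 1, define the substitution

$$\mu(0)=0^N\,1\,0^N\,11,\qquad\mu(1)=0^N\,1\,0^N\,1\,0^N\,11.$$

Fix r ≥ 1. The *test words* are the words $\mu^r(y)$, for $y\in\{0,1\}^\omega$. For i ≤ r, such a word is divided into *i-blocks*: the images under $\mu^i$ of the letters of $\mu^{r-i}(y)$.

The *(i, m)-view* of a position consists of its offset within its i-block, and of the m letters of $\mu^{r-i}(y)$ that start with the letter of this block. A formula is *(i, m)-determined* if, across all test words, its value at a position depends only on this view.

We say that θ has *level i* if it is (i, |θ|)-determined. It is *constant* if it has the same value at all positions of all test words. Past-free local formulas and constant formulas have level 0.

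**Lemma 6.** Let i < r, and let a and b have level i and length at most N.

1. The formula a is (i + 1, 1)-determined, and hence (i′, 1)-determined whenever i < i′ ≤ r.
2. If a takes a truth value somewhere in a test word, it takes that value in every (i + 1)-block of every test word. In particular, Fa and Ga are constant.
3. The formulas a ∧ b and a ∨ b have level i. So does a U b, or a R b, provided that every i-block contains a decisive position for it.

*Proof.* Each image μ(0) or μ(1) is followed by $0^N$. So the (i + 1, 1)-view determines the (i, N)-view, which proves (1).

A factor of length at most N meets at most one group of 1s. Both images contain both kinds of group, with N zeros on either side. Thus the same such factors start in every image, which proves (2).

The Boolean cases of (3) are immediate. In the temporal cases, the first decisive position lies in the current or the next i-block. The (i, m + 1)-view determines the (i, m)-views throughout these two blocks. Take m = max(|a|, |b|). ∎

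We now define pure past formulas that do not depend on N. Put $\mathrm{End}_0=\top$ and $\mathrm{One}_0=p$. Abbreviate $\mathsf Y(\neg\mathrm{One}_i\ \mathsf S\ (\mathrm{One}_i\wedge\eta))$ by $P_i\,\eta$, and let

$$\mathrm{End}_{i+1}=\mathrm{One}_i\wedge\mathsf Y(\neg\mathrm{End}_i\ \mathsf S\ \mathrm{One}_i),\qquad\mathrm{One}_{i+1}=\mathrm{End}_{i+1}\wedge P_iP_iP_i\,\neg\mathrm{End}_{i+1}.$$

Let $S_r$ be the language of $\mathsf G\neg\mathrm{One}_r$. It is a safety language of LTL [5].

**Lemma 7.** A formula that is (r, 1)-determined, for some N, does not define $S_r$.

*Proof.* We show by induction on i ≤ r that, on test words, $\mathrm{End}_i$ marks the last positions of the i-blocks, and $\mathrm{One}_i$ marks those of the blocks $\mu^i(1)$. An image under μ ends exactly at the second of two consecutive 1s. In μ(1), the third preceding 1 belongs to the same image. In μ(0), it ends the preceding image or does not exist. This gives the induction step.

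Hence $\mu^r(0^\omega)\in S_r$ and $\mu^r(010^\omega)\notin S_r$. The initial positions of these words have the same (r, 1)-view. ∎

From now on, N is at least the length of every formula under consideration.

**Theorem 3.** For w ≥ 1, no past-free formula of width at most w defines $S_{2w+1}$. Consequently, if the past-free part of a guarded fragment is safety-complete, its realizability problem is 2EXPTIME-complete.

*Proof.* Let r = 2w + 1. We show by structural induction that a non-local past-free formula θ of fork depth h ≤ 2w − 1 has level h + 1.

Both arguments have level h + 1, and at least one has level h: either one is local, or θ is a fork. For Boolean θ, apply Lemma 6(3).

Let θ be a U b or a R b. Each argument has one value that forces a position to be decisive. If the argument of level h takes this value somewhere, it does so in every (h + 1)-block, and Lemma 6(3) applies. Otherwise θ agrees on test words with ⊥, ⊤, Fb or Gb. It is then constant by Lemma 6(2).

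So all components in Lemma 1 are (r, 1)-determined, and the same holds for their Boolean combination. Lemma 7 gives the first statement, and Theorem 2 gives the second. ∎

### 5.3 Safety grammars without guards

In an arbitrary safety grammar, the guards used in Section 4 may be unavailable. Some subformulas may also be irrelevant, as a is in G(a R b) ≡ Gb. We introduce three notions to deal with this.

**Free and frozen templates.** The leaf □ is *free*. The templates a ∧ b and a ∨ b are free if at least one argument is. The template a R b is free if b is. All other templates are *frozen*.

Filling every leaf with ⊤, or with ⊥, makes any template equivalent to that constant. By induction, a free template has an instance equivalent to any given local formula. Also by induction, every instance θ of a frozen template satisfies θ ≡ Gθ.

**Modes.** We mark some nodes as *pointwise* or *global*, from the root downwards.

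- The root is pointwise. The child of a marked G is global.
- The children of ∧ and the right child of R inherit the mode of their parent.
- A child of a marked ∨ is pointwise if its sibling is free. Otherwise it inherits the mode.
- The left child of R is pointwise if its parent is pointwise and free. Otherwise its whole subtree is unmarked.

**Ranks.** We assign numbers ρ and ν to templates. Both are 0 for frozen templates. For free templates they are given by the following table.

| θ | ρ(θ) | ν(θ) |
|---|---|---|
| □ | 0 | 1 |
| a ∧ b | max(ρ(a), ρ(b)) | max(ν(a), ν(b)) |
| a ∨ b, one argument frozen | max(ρ(a), ρ(b)) | max(ν(a), ν(b)) |
| a ∨ b, both arguments free | max(ρ(a), ρ(b)) | ρ(θ) + 1 |
| a R b | max(ρ(a), ρ(b), min(ρ(a) + 1, ν(b))) | ν(b) |

By induction, ν ≤ ρ + 1.

**Lemma 8.** If every pointwise node of a template over ∧, ∨, G, R has ρ < r, then no past-free instance of it defines $S_r$.

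*Proof.* Fix an instance. We prove two statements about its marked nodes θ, by simultaneous structural induction.

(A) Gθ is constant.

(B) If θ is pointwise, it has level ρ(θ). Moreover, on test words it is either true everywhere or false somewhere in every ν(θ)-block.

For frozen nodes, (A) implies (B), since θ ≡ Gθ. For free pointwise nodes, (B) implies (A), by Lemma 6(2). It remains to treat two cases.

*Statement (A) for a node that is global or frozen.* For a leaf, use Lemma 6(2). For G, ∧ and R, use the induction hypothesis with GGa ≡ Ga, G(a ∧ b) ≡ Ga ∧ Gb and G(a R b) ≡ Gb.

Consider a ∨ b. If one argument, say b, is frozen, it is constant. Then G(a ∨ b) agrees on test words with ⊤ or with Ga. If both arguments are free, both are pointwise. Then a ∨ b has a level below r, and Lemma 6(2) applies.

*Statement (B) for a free pointwise node.* Its children are pointwise. The cases of leaves, conjunctions, and disjunctions of two free arguments follow from the induction hypothesis and Lemma 6. A disjunction with a frozen argument agrees on test words with ⊤ or with its other argument.

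Let θ = a R b. If b is true everywhere, so is θ. Otherwise b is false somewhere in every ν(b)-block. At those positions θ is false, and they are decisive.

If a is false everywhere, θ agrees with Gb and is constant. Otherwise a is true somewhere in every (ρ(a) + 1)-block, and those positions are decisive too. Hence every ρ(θ)-block contains a decisive position, and Lemma 6(3) applies.

By (B), the root has a level below r. Lemmas 6(1) and 7 complete the proof. ∎

### 5.4 The main proof

Fix a safety grammar. Call a layer *unbounded* if it derives templates with arbitrarily large ρ. Let κ ≥ 0 bound ρ on all other layers. Then every node with ρ > κ belongs to an unbounded layer. All instances below are past-free.

We *contract* an edge by choosing a constant sibling that makes the parent equivalent to the child. This is possible for every edge below ∧ or ∨, and for the right edge below R.

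**Lemma 9.** Every unbounded layer derives a context with two holes, both in unbounded layers, with the following property. For any past-free local ψ, the context can be instantiated so that filling its holes with z₁ and z₂ gives a formula equivalent to

$$z_1\ \mathsf R\ (\psi\vee z_2)\qquad\text{or}\qquad\mathit{tick}\wedge\big(z_1\ \mathsf R\ (\psi\vee z_2)\big).$$

*Proof.* Derive a template with ρ = k ≥ κ + 2. Descend to a child with ρ = k for as long as possible. All nodes on this path are free. The path ends at a node a R b with ρ(a), ρ(b) < k. The table and the inequality ν ≤ ρ + 1 give ρ(a) = k − 1 and ν(b) = k.

From b, follow the children from which the value ν = k is inherited. All edges on this second path can be contracted. Since k ≥ 2, it ends at a disjunction of two free templates. One of them, say b′, has ρ(b′) = k − 1.

Take a and b′ as the holes. Their layers are unbounded because k − 1 > κ. Make the sibling of b′ equivalent to ψ, and contract the second path. On the first path, contract all edges except the left edges below R. At such an edge the sibling is free, and we make it equivalent to *tick*. By (1), this only adds the conjunct *tick*. ∎

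Let θ be built by R and guards from Boolean combinations of formulas p and Xp. For a leaf ψ, obtain ψ′ by replacing X with XX. Define the *stretched* formula θ* by

$$\psi^*=\mathit{tick}\wedge\psi',\qquad(\psi\wedge a)^*=\mathit{tick}\wedge\psi'\wedge a^*,$$

$$(\psi\vee a)^*=\mathit{tick}\wedge\big(\top\ \mathsf R\ (\psi'\vee a^*)\big),\qquad(a\,\mathsf R\,b)^*=\mathit{tick}\wedge\big(a^*\ \mathsf R\ (\mathit{tock}\vee b^*)\big),$$

where e is a fresh proposition of Controller. Suppose that e alternates. Then θ* is false at the *tock* positions. At the *tick* positions it agrees with θ, evaluated on the subsequence of these positions.

**Lemma 10.** From θ, one can compute in polynomial time, for each unbounded layer, an instance derived from that layer and equivalent to θ*.

*Proof.* An unbounded layer derives a free template, so it provides every past-free local formula.

Suppose that each unbounded layer provides z or *tick* ∧ z. Apply Lemma 9 with that formula as z₁, with ψ = *tick* ∧ λ for a local λ, and with z₂ = ⊥. By (1), each unbounded layer then provides *tick* ∧ λ ∧ z.

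This handles conjunctive guards. The other two cases use one application of Lemma 9, followed by this step with λ = ⊤. Each node of θ costs a constant number of fixed contexts, and no subformula is duplicated. ∎

**Theorem 4.** If the past-free part of the fragment of a safety grammar is safety-complete, then its realizability problem is 2EXPTIME-complete.

*Proof.* The fragment defines $S_{\kappa+1}$. By Lemma 8, some template has a pointwise node with ρ > κ. Make this node a hole. Its layer is unbounded, so by Lemma 10 we can fill the hole with any stretched formula z. Note that z implies *tick*.

*The surrounding context.* Let s be a fresh proposition of Environment, and put

$$\mathit{idle}=\mathit{tock}\vee(\mathit{tick}\wedge\neg s),\qquad H(z)=\mathsf G(\mathit{idle}\vee z).$$

The formula H(z) forces e to alternate. We instantiate the siblings along the path from the root to the hole as follows.

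- At an edge from a global disjunction to a pointwise child, the sibling is free. Make it *idle*.
- At a left edge below R, the parent is pointwise and the sibling is free. Make it *tick*.
- Contract all other edges below binary nodes.

If the path contains no G, the resulting formula is equivalent to z. Otherwise it is equivalent to H(z) or to *tick* ∧ H(z). This follows from (1) and from

$$\mathsf G(\mathit{idle}\vee H(z))\ \equiv\ \mathsf G\big(\mathit{idle}\vee(\mathit{tick}\wedge H(z))\big)\ \equiv\ \mathsf G H(z)\ \equiv\ H(z).$$

Let φ = ι ∧ (⊥ R α) be a formula from Corollary 1. We reduce its realizability to that of the fragment.

*The path contains no G.* Take z = φ*. This formula implies *tick* ∧ G(*tock* ∨ *tick*), so Controller must alternate e. Apart from e, only the even positions then matter. Hence z is realizable iff φ is.

*The path contains G.* Let $\varphi_s$ be φ with every leaf ψ replaced by Xs ∨ ψ. This includes ι, ⊥ and the guards. We claim that $\mathsf G(\neg s\vee\varphi_s)$ is realizable iff φ is.

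If Environment sets s only at position 0, the new formula reduces to φ. This gives one direction. Conversely, let Controller restart a winning strategy for φ at every position where s holds. Let t be such a position. If it is the last one, $\varphi_s$ holds at t.

Otherwise let t′ be the next one. At t′ − 1 all leaves of $\varphi_s$ are true, and so are all its subformulas. On [t, t′ − 1), the leaves have the same values as those of φ in some winning play starting at t. The expansion laws are monotone, so $\varphi_s$ holds at t. This proves the claim.

Take $z=\varphi_s^*$. Then H(z) says that e alternates and that $\mathsf G(\neg s\vee\varphi_s)$ holds on the *tick* positions. A winning strategy for the latter formula gives one for *tick* ∧ H(z), by playing it on the even positions.

Conversely, take a winning strategy for H(z). Fix the first input, which determines the *tick* positions, and fix the inputs at all later *tock* positions. The responses at the *tick* positions after position 0 form a winning strategy for $\mathsf G(\neg s\vee\varphi_s)$.

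In both cases the reduction takes polynomial time. The upper bound is that of LTL. ∎

**Corollary 2.** If the past-free part of the fragment of a safety grammar has realizability in EXPTIME, then it is strictly less expressive than LTL-EBR+P.

*Proof.* It is contained in Safety-LTL, which has the same expressive power as LTL-EBR+P [7]. By Theorem 4 and the time hierarchy theorem, it is not safety-complete. ∎

The separation of LTL-EBR from LTL-EBR+P in [7] is the special case of one grammar. Our argument is independent of the bounded past canonical form used there.

## 6 Conclusions

LTL-EBR+P combines safety-completeness with single-exponential realizability. We showed that no past-free layered grammar over the operators of Safety-LTL has both properties, and that no past-free guarded fragment over U and R has both either. For guarded fragments we also found the exact boundary of efficient compilation: bounded width gives polynomial symbolic automata, and unbounded width gives 2EXPTIME-completeness.

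The results leave out fragments that impose relations between different leaves or subformulas. The dichotomy does not cover unguarded grammars, or grammars with primitive F and G. Theorem 4 does not cover unguarded grammars with U or weak until. Finally, the polynomials in Theorem 1 have high degree, and a leaner construction for width 1 would be the natural first step towards an implementation.
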